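# Drift-Ratio Rigidity: Identifying the Causal Direction for Every Cause Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Finite-rank drift-ratio (FRDR) models contain the additive, location–scale, and post-nonlinear noise models. They are known to be generically identifiable: once the mechanism is fixed, a reverse drift ratio of bounded rank confines the cause density locally to finite-parameter families. This allows every mechanism to have exceptional causes. We show that a typical mechanism has none. Suppose the forward and reverse ranks are at most $K$ and $L$. Then, locally on a dense open set and up to increasing transformations of the variables, the entire joint density either has an explicit rank-one form or lies in a fixed countable union of analytic families with at most $4KL+6K+6L+4$ parameters. The mechanism, the cause density, and both bases are all unknown in this statement. For fixed $K$, the linear growth in $L$ is optimal. We derive conditions on the mechanism alone under which the reverse rank is infinite for every regular cause distribution. They hold almost surely, for example, in post-nonlinear heteroscedastic models with Gaussian noise and Gaussian-process location and log-scale functions.

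## 1 Introduction

A model for bivariate causal discovery is useful only if few joint distributions satisfy it in both directions. Common choices are special cases of the post-nonlinear heteroscedastic noise model (PNL-HNM), $Y=g\{a(X)+b(X)\varepsilon\}$ with $\varepsilon$ independent of $X$. They include additive noise models (ANMs; Hoyer et al., 2008), post-nonlinear models (PNLs; Zhang & Hyvärinen, 2009), and location–scale noise models (LSNMs; Immer et al., 2023).

Anonymous (2026) treats these classes together through the drift ratio $R=Q_x/Q_u$ of the conditional quantile surface $Q(x,u)$, an invariant due to Kamimura & Pham (2026). An FRDR model assumes

$$R(x,u)=\sum_{k=1}^K\alpha_k(x)\phi_k(u).\tag{1}$$

The main theorem of that paper fixes a nondegenerate mechanism $p(y\mid x)$. If the reverse drift ratio $R^{\leftarrow}$ has rank at most $L$, then $\log p_X$, restricted to some interval, lies in a finite union of families with at most $4L+3$ parameters.

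These families depend on the mechanism, which itself ranges over an infinite-dimensional class. The theorem therefore does not bound the dimension of the set of reversible distributions. Nor does it give any mechanism for which the direction is identified whatever the cause distribution may be.

**Contributions.** Our main result (Theorem 1) no longer fixes the mechanism. Apart from one explicit rank-one form, the two rank bounds confine the joint density itself, locally and up to reparameterization, to families with at most $4KL+6K+6L+4$ parameters. These families depend only on $K$ and $L$, and no nondegeneracy condition is needed. We give a global version for analytic copulas (Corollary 1) and show that at least $\max(K,L)-2$ parameters are necessary (Proposition 1).

The proof also shows that the basis and coefficients of a reversible mechanism must satisfy algebraic differential equations, apart from stated special cases. When they do not, the exceptional set of causes is empty, simultaneously for all $L$ (Theorem 2). This is the typical situation for FRDR models and for PNL-HNMs (Propositions 2 and 4). It also yields a population score gap that is uniform over compact classes of causes (Proposition 3).

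## 2 Related work

The closest result is Theorem 1 of Anonymous (2026). Like the generic results of Hoyer et al. (2008) and Chen et al. (2026), it derives a differential equation for the cause density whose coefficients contain the mechanism.

**Results that restrict the mechanism.** Zhang & Hyvärinen (2009) list the nonidentifiable PNL models under regularity conditions. Their setting has rank one in both directions, and there their list is more explicit than our theorem. Other characterizations prescribe the conditional families (Arnold et al., 2001; Khemakhem et al., 2021; Bodik & Chavez-Demoulin, 2023). Xia et al. (2026) ask for an analogue of the PNL list for heteroscedastic models. We do not give a list. We prove finite dimensionality for every pair of ranks with unspecified noise.

**Sources of the technique.** The invariant $\lambda$ below is the relative local dependence of Sukeda & Sei (2024), a normalization of the function of Holland & Wang (1987). Our dimension count adapts the proof of Bol's bound for planar webs (Pereira & Pirio, 2015) and uses a classical lemma of Jordan on binary forms (Iarrobino & Kanev, 1999). Bounding transcendence degree through derivations is standard (see Ax, 1971). Recovering a structure from finitely many differential invariants follows Cartan's method (Olver, 1995).

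## 3 Models

### 3.1 Notation and regularity

Let $p$ be the joint density, and put $U(x,y)=P(Y\le y\mid X=x)$ and $V(x,y)=P(X\le x\mid Y=y)$. Smooth means $C^\infty$.

**Assumption 1.** *On a nonempty open set $\Omega\subset\mathbb R^2$, the joint distribution function is smooth and $p>0$. The marginal densities are smooth and positive on the projections of $\Omega$.*

Both $(x,U)$ and $(y,V)$ are then coordinates on $\Omega$. A *working rectangle* is a compact rectangle with nonempty interior, in one of these coordinate systems, that lies in $\Omega$. The law has *full support* if $\Omega$ is a product of intervals with probability one and every $U(x,\cdot)$ and $V(\cdot,y)$ has range $(0,1)$.

We call $p$ *equivalent* to a function $\pi$ on an open set if

$$p(x,y)=\pi\{\xi(x),\eta(y)\}\,\xi'(x)\,\eta'(y)$$

there, for smooth $\xi,\eta$ with positive derivatives. An *analytic family with $n$ parameters* is a family $\pi_\theta(\xi,\eta)$ that is jointly real analytic, with $\theta$ in an open subset of $\mathbb R^n$.

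**Differential algebraicity.** A function $g$ on an interval is *D-algebraic* if it is analytic and $F(g,g',\dots,g^{(n)})=0$ for some nonzero real polynomial $F$. This class contains the algebraic functions, $\exp$, and $\log$. It is closed under arithmetic operations, differentiation, integration, composition, and local inversion (Rubel, 1989).

### 3.2 Finite-rank drift-ratio models

Differentiating $U\{x,Q(x,u)\}=u$ and its reverse counterpart gives

$$R(x,U)=-U_x,\qquad R^{\leftarrow}(y,V)=-V_y.\tag{2}$$

We say that $R$ has rank at most $K$ on $\Omega$ if (1) holds near each point with smooth factors, and likewise for $R^{\leftarrow}$. The functions $R(x,\cdot)$ are the *rows* of $R$. For a PNL-HNM with noise quantile function $q$, Eq. (1) holds with

$$\alpha_1=\frac{a'}{b},\qquad\alpha_2=\frac{b'}{b},\qquad\phi_1=\frac1{q'},\qquad\phi_2=\frac q{q'}.\tag{3}$$

Passing to copula coordinates replaces $\alpha_k$ by $\alpha_k/p_X$ and leaves $\phi_k$ unchanged, so it preserves both ranks. In these coordinates $U=C_x$ and $V=C_y$, where $C$ is the copula and $c=C_{xy}$ is its density. Define

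$$\lambda=\frac{(\log p)_{xy}}{p},\qquad\Delta=C_{xx}C_{yy}-c^2.$$

Equivalent densities have the same $\lambda$, since its numerator and denominator both acquire the factor $\xi'\eta'$. The function $\Delta$ is the Jacobian determinant of $(U,V)$.

**Lemma 1.** *In copula coordinates, $(\log c)_x=-R_u(x,U)$ and*

$$R_{uu}(x,U)=R^{\leftarrow}_{vv}(y,V)=-\lambda.\tag{4}$$

*Proof.* Differentiate $U_x=-R(x,U)$ in $y$ and use $U_y=c$. This gives $(\log c)_x=-R_u(x,U)$. A second differentiation gives $(\log c)_{xy}=-cR_{uu}(x,U)$. The reverse identity follows by symmetry. □

## 4 Rigidity of reversible FRDR models

By (4), the two rank bounds give two finite factorizations of one function. Their compatibility restricts the mechanism as well as the cause.

**Theorem 1.** *Let $K,L\ge1$ and $N=4KL+6K+6L+4$. There is a countable union $\mathcal E_N$ of analytic families with at most $N$ parameters, depending only on $N$, with the following property. Suppose Assumption 1 holds and $R$ and $R^{\leftarrow}$ have ranks at most $K$ and $L$ on $\Omega$. Then every point of a dense open subset of $\Omega$ has a neighborhood on which one of the following holds.*

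*(a) $\Delta=0$, both drift ratios have rank one, and $p$ is equivalent to $e^{\gamma\xi}f(\eta\pm\xi)$ for a constant $\gamma$ and a positive function $f$.*

*(b) $p$ is equivalent to a member of $\mathcal E_N$, and every row of $R$ is D-algebraic.*

*If $\phi_1'',\dots,\phi_K''$ are linearly independent on every interval, then in both cases the neighborhood can be chosen so that the coefficients $\alpha_k$, in copula coordinates, are D-algebraic.*

*Proof sketch.* Case (a) arises when $\Delta$ vanishes locally. Where $\lambda\Delta\ne0$, the level curves of $x,U,y,V$ have four distinct directions. Linearizing (4) gives a relation $F_1+F_2=F_3+F_4$, in which each $F_i$ contains unknown functions of only one of these four variables. The leading term of $F_i$ is divisible by a high power of the corresponding linear form. Four such terms cannot cancel in high degree, and counting the low degrees leaves at most $N$ independent perturbations of the normalized density.

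Every derivation of the field $\mathbb R$, applied to the Taylor coefficients of that density, produces such a perturbation. Hence at most $N$ coefficients are algebraically independent. At a suitably chosen point, the resulting algebraic relations persist in a neighborhood. They close into a system of ordinary differential equations with at most $N$ initial values, and this system determines the density. Appendices A and B give the full proof. □

**Remark 1 (Scope).** No condition on $(\log p)_{xy}$ is imposed, and analyticity in (b) is a conclusion. Case (a) cannot be omitted. It occurs with arbitrary $f$ when $Y=X+\varepsilon$, the noise has compact support, and $p_X\propto e^{\gamma x}$ on a long interval.

**Remark 2 (Fixed mechanisms).** The qualitative conclusion of Anonymous (2026) follows from Theorem 1, with a countable union in place of a finite one. Fix $\kappa=\log p(y\mid x)$ and work where $\kappa_{xy}\neq0$ and both rank bounds hold. In case (b), take a rational point $(x_1,y_1)$. Then

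$$\kappa_{xy}(x,y_1)=(\log\pi_\theta)_{\xi\eta}\{\xi(x),\eta(y_1)\}\,\xi'(x)\,\eta'(y_1)$$

is a first-order equation for $\xi$. Thus $\theta$, $\xi(x_1)$, $\eta(y_1)$, and $\eta'(y_1)$ determine $p_X=p(\cdot,y_1)e^{-\kappa(\cdot,y_1)}$ near $x_1$. In case (a), Eq. (5) below gives a first-order equation for the distribution function of $X$ with finitely many constants.

**Corollary 1 (Global form).** *Consider real-analytic copulas with full support and ranks at most $K$ and $L$, such that the span of the rows of $R$ contains no nonzero affine function. Each is determined on the whole unit square by a germ of $R$ that belongs to a fixed countable union of analytic families with at most $N+2K+3$ parameters.*

The condition on the span holds, for instance, when the rows tend to zero at $u=0$ and $u=1$. The next example shows that the number of parameters in Theorem 1 must grow with the ranks.

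**Proposition 1.** *Let $\tau(u)=u(1-u)w(u)$, where $w$ is a polynomial of degree less than $L$ that is positive on $[0,1]$. Let $\varepsilon$ have distribution function $F$ with $F'=\tau(F)$, let $X$ be uniform on $(0,1)$ and independent of $\varepsilon$, and set $Y=X+\varepsilon$. Then $R$ has rank one and $R^{\leftarrow}$ has rank at most $L$. Consequently, $N$ in Theorem 1 cannot be replaced by a number smaller than $\max(K,L)-2$.*

For fixed $K$, the optimal number of parameters therefore has order $L$. Appendix C proves both statements.

## 5 Identifiability for every cause

Fix a mechanism that satisfies (1) on its whole domain. Call its *basis transcendental* if no nontrivial linear combination of the $\phi_k$ is D-algebraic on any interval. Call its *coefficients transcendental* if $K\ge2$ and there is no interval on which a smooth change of variable makes both $\int\alpha_1$ and $\int\alpha_2$ D-algebraic. Neither property involves $p_X$.

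**Theorem 2.** *The following statements hold for every cause density for which Assumption 1 holds.*

*(i) If the basis is transcendental, the law has full support, and $X$ and $Y$ are dependent, then $R^{\leftarrow}$ has infinite rank on every sufficiently large working rectangle.*

*(ii) If the basis is transcendental and $R$ has rank at least two on every working rectangle, then $R^{\leftarrow}$ has infinite rank on every working rectangle.*

*(iii) If the coefficients are transcendental and $\phi_1'',\dots,\phi_K''$ are linearly independent on every interval, then $R^{\leftarrow}$ has infinite rank on every working rectangle.*

**Genericity.** Call a random smooth vector function *diffuse* if, at each point and for each $n$, its derivatives of orders $0,\dots,n$ have a joint Lebesgue density. Independent Gaussian processes with squared-exponential covariance are diffuse. Indeed, the variance of a nontrivial combination of derivatives is the integral of the squared modulus of a nonzero polynomial against a positive spectral density. Adding a fixed smooth function, or multiplying by a nonvanishing one, preserves the property.

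**Proposition 2.** *If $(\phi_1,\dots,\phi_K)$ is diffuse, the basis is almost surely transcendental. If $(\alpha_1,\alpha_2)$ is diffuse, the coefficients are almost surely transcendental.*

The null set depends on neither $p_X$ nor $L$. The conclusion of Theorem 2 thus holds even if the cause distribution is chosen adversarially after the mechanism is drawn.

An empty exceptional set also permits a uniform statement about scores. The score $S_L^{\mathrm{FRDR}}$ of Anonymous (2026) is the squared $L^2$ distance from a field to the fields of rank at most $L$, divided by the squared norm of the field.

**Proposition 3 (Uniform score gap).** *Suppose the mechanism satisfies (ii) or (iii), and $U$ is smooth with $U_y>0$ on $[0,1]\times\mathbb R$. Given constants $M_j$, let $\mathcal P$ consist of the densities on $[0,1]$ with $\|(\log p_X)^{(j)}\|_\infty\le M_j$ for all $j\ge0$. For every $L$ and every reverse working rectangle,*

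$$\inf_{p_X\in\mathcal P}S_L^{\mathrm{FRDR}}(R^{\leftarrow})>0.$$

The proofs for this section and the next are in Appendix D.

## 6 Class-specific identifiability

Consider a PNL-HNM with smooth $a,b,g$, where $b>0$ and $g'>0$. Let the noise be supported on an interval, with density $f$ smooth and positive in its interior.

**Proposition 4.** *(i) If $f$ is D-algebraic on no interval, then the basis (3) is transcendental, so Theorem 2(i) applies. If also $a'$ and $b'$ are linearly independent on every interval, Theorem 2(ii) applies.*

*(ii) Suppose $f$ is proportional on no interval to a function $e^{\gamma t}$ or $|t-t_*|^\gamma$. If $(a,\log b)$ is diffuse, then Theorem 2(iii) applies almost surely.*

Part (i) covers ANMs, PNLs, and LSNMs. An explicit analytic example is $f(t)\propto1/\Gamma(1+t^2)$, because $\Gamma$ is not D-algebraic (Hölder, 1887). Part (ii) covers Gaussian, logistic, and Student noise.

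These four densities are positive and have bounded derivatives of every order. If $\inf b>0$ on the range of the cause, differentiation under the integral shows that every smooth positive cause density on an interval satisfies Assumption 1 with full support.

## 7 Limitations and conclusion

**Limitations.** We treat smooth bivariate laws without hidden variables. Theorem 1 is local and does not list the reversible densities. When $K$ and $L$ grow together, our upper bound is quadratic and our lower bound is linear. For a fixed mechanism that does have exceptional causes, we do not lower the count $4L+3$ of Anonymous (2026). Theorem 2 does not cover mechanisms built entirely from D-algebraic functions, and Proposition 3 gives no numerical value for the gap.

**Conclusion.** Finite drift-ratio rank in both directions restricts the whole joint density locally to finitely many parameters, apart from one rank-one form. Exceptional causes can therefore occur only for exceptional mechanisms. For a typical FRDR mechanism, no regular cause distribution produces a reverse model of any finite rank.

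## A The rank-one case

Appendices A and B use copula coordinates.

**Lemma 2.** *Suppose that, near $(x_0,y_0)$, $\Delta=0$ and $R$ has finite rank. Then, near this point, $Q(x,u)$ is affine in $x$ and*

$$R(x,u)=\frac{\phi(u)}{1+h(x-x_0)}\tag{5}$$

*for a constant $h$ and a nonvanishing function $\phi$. Moreover, $c$ is equivalent to $e^{\gamma\xi}f(\eta\pm\xi)$.*

*Proof.* Since $C_{xx}C_{yy}=c^2>0$, we have $C_{xx}\ne0$. Since $\Delta=0$, locally $V=T(U)$, with $T'(U)=V_x/U_x=c/C_{xx}$. Hence $Q_x=-C_{xx}/c=-1/T'(u)$ depends only on $u$. Write $Q=Q_0(u)+Q_1(u)(x-x_0)$, where $Q_0'>0$ and $Q_1\neq0$. Then (5) holds with $\phi=Q_1/Q_0'$ and $h=h(u)=Q_1'/Q_0'$.

The functions $x\mapsto1/\{1+h(x-x_0)\}$ are linearly independent for distinct values of $h$. Finite rank therefore forces $h(u)$ to take finitely many values. By continuity it is constant.

If $h=0$, then $Q_1$ is constant, so $U$ and $c=U_y$ are functions of $y-Q_1x$. Rescaling $x$ gives the stated form with $\gamma=0$.

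If $h\ne0$, then $Q_1=h(Q_0-y_*)$ for a constant $y_*$. With $x_*=x_0-1/h$, we obtain $y-y_*=Q_1(U)(x-x_*)$. As $Q_1'\ne0$, both $U$ and $c\,|y-y_*|$ are functions of $(y-y_*)/(x-x_*)$. Take $\xi=\pm\log|x-x_*|$ and $\eta=\pm\log|y-y_*|$, with each sign chosen to make the map increasing. The transformed density $c\,|x-x_*|\,|y-y_*|$ has the stated form. □

**Lemma 3.** *Suppose the law has full support, $X$ and $Y$ are dependent, and both drift ratios have finite rank near every point. Then $\lambda\Delta\neq0$ somewhere.*

*Proof.* If $\lambda\equiv0$, then $c$ factorizes and the variables are independent. Thus the open set $O=\{\lambda\ne0\}$ is nonempty. Suppose $\Delta=0$ on $O$, take $(x_0,y_0)\in O$, and put $u_0=U(x_0,y_0)$.

Let $I\subset(0,1)$ be the largest interval around $x_0$ on which the level curve $(x,Q(x,u_0))$ stays in $O$. By Lemma 2 and (4), both $Q(x,u_0)$ and $1/\lambda$ are affine in $x$ along this curve on $I$. In particular, $1/\lambda$ is bounded there, so $\lambda$ cannot vanish at an endpoint of $I$. Hence $I=(0,1)$.

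The level curve of $U$ is therefore a straight line that stays in the unit square for all $0<x<1$. By symmetry, the level curve of $V$ through $(x_0,y_0)$ is a straight line that stays in the square for all $0<y<1$. The lines coincide because $\Delta(x_0,y_0)=0$. A line with both properties is a diagonal of the square. Thus the open set $O$ lies in the two diagonals, a contradiction. □

## B Proof of the rigidity theorem

### B.1 Generic points and two algebraic lemmas

The points that have a neighborhood as in Theorem 1 form an open set. It suffices to find one in an arbitrary nonempty open $\Omega'\subset\Omega$. By Lemma 1, after shrinking $\Omega'$, Eq. (1) holds and

$$\lambda=\sum_{i=1}^{K_0}A_i(x)\Phi_i(U)=\sum_{j=1}^{L_0}B_j(y)\Psi_j(V),\qquad K_0\le K,\quad L_0\le L.\tag{6}$$

Shrink $\Omega'$ and choose these representations so that $K_0+L_0$ is as small as possible.

Introduce an auxiliary variable $t>0$. Let $\mathcal R$ be the $\mathbb Q$-algebra of functions on $\Omega'\times(0,\infty)$ generated by $t$, $1/t$, $1/c$, the partial derivatives of $C$, and the functions

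$$A_i^{(n)}(x),\quad\Phi_i^{(n)}(U),\quad B_j^{(n)}(y),\quad\Psi_j^{(n)}(V),\quad\phi_k^{(n)}(U),\qquad n\ge0.$$

It is countable and closed under partial differentiation. The boundary of the zero set of a continuous function is closed and nowhere dense. By Baire's theorem, some point $P=(x_0,y_0,t_0)$ lies on none of these boundaries. It has the following property.

**(G)** *Every element of $\mathcal R$ that vanishes at $P$ vanishes near $P$.*

Fix $P$ and put $u_0=U(x_0,y_0)$. For a function $w$, write $\hat w=w-w(P)$. In formal identities, functions stand for their Taylor series at $P$. The *order* of a series is the least degree of a nonzero term.

**Lemma 4.** *Let $w\in\{x,U,y,V\}$ and $D=w_x\partial_y-w_y\partial_x$. Let $g_1,\dots,g_m\in\mathcal R$ be independent of $t$.*

*(i) After relabeling, there is $d\le m$ such that the Wronskian $\det(D^{i-1}g_j)_{i,j\le d}$ is nonzero at $P$, and near $P$ every $g_j$ is a combination of $g_1,\dots,g_d$ whose coefficients are smooth functions of $w$.*

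*(ii) Let $F=\sum_j h_j(\hat w)g_j$ for formal power series $h_j$. If $F$ has order at least $n\ge m$, then its degree-$n$ part is divisible by $\ell^{\,n+1-m}$, where $\ell$ is the linear part of $\hat w$.*

*Proof.* (i) Choose a maximal subset with nonzero Wronskian at $P$, possibly the empty set. Adding any other $g_j$ gives a Wronskian that vanishes at $P$, and hence near $P$ by (G). The nonvanishing field $D$ is tangent to the level curves of $w$. Along each such curve, $g_j$ therefore solves the linear differential equation with fundamental system $g_1,\dots,g_d$. Its coefficients in that system are constant on the curve and are smooth by Cramer's rule.

(ii) By (i), we may rewrite $F$ using only $g_1,\dots,g_d$. Since $D\hat w=0$, we have $D^iF=\sum_{j\le d}h_j(\hat w)D^ig_j$ for $0\le i<d$. The matrix of this system is invertible over power series, and $D$ lowers order by at most one. Each $h_j$ thus has order at least $n+1-d$. Hence $\hat w^{\,n+1-m}$ divides $F$, which gives the claim. □

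**Lemma 5 (Jordan).** *Let $\ell_1,\dots,\ell_4$ be pairwise independent linear forms in two variables, and let $1\le e_i\le n+1$. Let $W_i$ be the $e_i$-dimensional space of degree-$n$ forms divisible by $\ell_i^{\,n+1-e_i}$. The kernel of the sum map on $W_1\oplus\dots\oplus W_4$ has dimension $\max\{\sum_ie_i-n-1,\,0\}$.*

*Proof.* The pairing $\langle F,H\rangle=F(\partial)H$ on degree-$n$ forms is nondegenerate. A form $H$ is orthogonal to $W_i$ exactly when $\ell_i(\partial)^{n+1-e_i}H=0$. This holds exactly when $m_i^{e_i}$ divides $H$, where $m_i$ is a nonzero linear form annihilated by $\ell_i(\partial)$.

The $m_i$ are pairwise independent, so the orthogonal complement of $\sum_iW_i$ consists of the multiples of $\prod_im_i^{e_i}$. Therefore $\dim\sum_iW_i=\min\{n+1,\sum_ie_i\}$. □

### B.2 Proof of Theorem 1

**Separate the rank-one case.** If $\Delta(P)=0$, then $\Delta=0$ near $P$ by (G). Lemma 2, applied in both directions, gives (a). If the $\phi_k''$ are independent on every interval, so are the $\phi_k$. Comparing (1) with (5) then shows that each $\alpha_k$ is a constant multiple of $1/\{1+h(x-x_0)\}$, hence D-algebraic. From now on, assume $\Delta(P)\ne0$.

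**Normalize the coordinates.** Set

$$\xi(x)=\frac{1}{t_0\,c(x_0,y_0)}\int_{x_0}^xc(s,y_0)\,ds,\qquad\eta(y)=t_0\int_{y_0}^yc(x_0,s)\,ds.$$

The density in these coordinates is $\pi=c(x,y)c(x_0,y_0)/\{c(x,y_0)c(x_0,y)\}$. It satisfies

$$(\log\pi)_{\xi\eta}=\lambda\pi,\qquad\pi(\xi,0)=\pi(0,\eta)=1.\tag{7}$$

Integrating $U_y=c=\pi\xi'\eta'$ gives

$$\hat U=m(\xi)+\mu(\xi)\Pi(\xi,\eta),\qquad\Pi(\xi,\eta)=\int_0^\eta\pi(\xi,s)\,ds,\tag{8}$$

where $m(0)=0$ and $\mu=\xi'(x)>0$. A symmetric formula holds for $\hat V$.

The next two steps prove the following claim.

**Claim.** *The Taylor coefficients of $\pi$ at the origin generate a field of transcendence degree at most $N$ over $\mathbb Q$.*

If $\lambda(P)=0$, then (G) and (7) give $\pi\equiv1$, and the claim holds. Suppose $\lambda(P)\neq0$, so that $K_0,L_0\ge1$. Then $C_{xx}(P)\ne0$, since otherwise $R$, and hence $\lambda$, would vanish near $P$. Likewise $C_{yy}(P)\ne0$. We have

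$$dU=C_{xx}\,dx+c\,dy,\qquad dV=c\,dx+C_{yy}\,dy,\qquad\Delta(P)\ne0.$$

The linear parts $\ell_1,\ell_2,\ell_3,\ell_4$ of $\xi,\hat U,\eta,\hat V$ are therefore pairwise independent.

**Linearize using derivations.** Let $\delta:\mathbb R\to\mathbb R$ be a derivation, that is, an additive map obeying the product rule. Apply it coefficientwise to series in $\mathbb R[[\xi,\eta]]$. It obeys the product rule there and commutes with differentiation and with integration from zero.

By (7), the series $z=\delta\pi/\pi$ vanishes on both axes and satisfies $z_{\xi\eta}=\lambda\pi z+\pi\,\delta\lambda$. Solving degree by degree gives

$$\delta\pi=T_0(\delta\lambda),$$

where $T_0$ is a linear operator that does not depend on $\delta$ and raises order by at least two.

Applying $\delta$ to (8) and substituting $\Pi=(\hat U-m)/\mu$ gives

$$\delta\hat U=h_0(\xi)+h_1(\xi)U+\mu\int_0^\eta\delta\pi$$

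for formal series $h_0,h_1$. Put $\lambda_u=\sum_iA_i\Phi_i'(U)$ and $\lambda_v=\sum_jB_j\Psi_j'(V)$. The first representation in (6) yields

$$\delta\lambda=\sum_i(\delta A_i)\,\Phi_i(U)+\sum_iA_i\,\Phi_i^\delta(\hat U)+\lambda_u\,\delta\hat U.$$

Here $\delta A_i$ is a series in $\xi$, and $\Phi_i^\delta$ is obtained by applying $\delta$ to the Taylor coefficients of $\Phi_i$ at $u_0$. The second representation yields the symmetric formula.

Define four spaces of formal series by taking combinations of the following generators.

| Space | Generators | Coefficients | Number of generators |
|---|---|---|---|
| $\mathcal N_1$ | $\Phi_i(U),\ \lambda_u,\ U\lambda_u$ | $\mathbb R[[\xi]]$ | $d_1=K_0+2$ |
| $\mathcal N_2$ | $A_i(x)$ | $\mathbb R[[\hat U]]$ | $d_2=K_0$ |
| $\mathcal N_3$ | $\Psi_j(V),\ \lambda_v,\ V\lambda_v$ | $\mathbb R[[\eta]]$ | $d_3=L_0+2$ |
| $\mathcal N_4$ | $B_j(y)$ | $\mathbb R[[\hat V]]$ | $d_4=L_0$ |

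We have shown that $H=\delta\lambda$ satisfies

$$H-T_1H=F_1+F_2,\qquad H-T_2H=F_3+F_4,\qquad F_i\in\mathcal N_i,\tag{9}$$

where $T_1H=\lambda_u\mu\int_0^\eta T_0H$ and $T_2$ is its reverse counterpart. Both operators are linear, do not depend on $\delta$, and strictly raise order.

**Count the linearized solutions.** Let $\mathcal S$ be the real vector space of all tuples $(H,F_1,\dots,F_4)$ satisfying (9). Let $\mathcal S_n$ be the subspace on which every $F_i$ has order at least $n$. On $\mathcal S_n$, the series $H$ also has order at least $n$, because $T_1$ raises order. In particular, $\bigcap_n\mathcal S_n=0$.

On $\mathcal S_n$, the series $F_1+F_2-F_3-F_4=(T_2-T_1)H$ has order greater than $n$. The degree-$n$ parts of $F_1,F_2,-F_3,-F_4$ therefore sum to zero. By Lemma 4(ii), they lie in the spaces $W_i$ of Lemma 5 with $e_i=\min(d_i,n+1)$. Hence $\mathcal S_n/\mathcal S_{n+1}$ embeds in the kernel described there. With $d=\sum_id_i$, this kernel is zero when $n+1\ge d$. Summing over $r=n+1$,

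$$\dim\mathcal S\le\sum_{r=1}^{d}\Big\{\sum_{i=1}^4\min(d_i,r)-r\Big\}=\sum_{i<j}d_id_j=K_0(K_0+2)+L_0(L_0+2)+4(K_0+1)(L_0+1).$$

Some of these solutions have $H=0$. By minimality of $K_0+L_0$, each of the families $(A_i)$, $(\Phi_i)$, $(B_j)$, $(\Psi_j)$ is linearly independent on every neighborhood of the base point. Lemma 4(i), with $w=x$ or $w=y$, shows that each family has nonzero Wronskian there. Their Taylor series are therefore independent.

Since $(\xi,\hat U)$ and $(\eta,\hat V)$ are coordinate systems, the tuples

$$(0,A_i\Phi_j,-A_i\Phi_j,0,0),\qquad(0,0,0,B_i\Psi_j,-B_i\Psi_j)$$

are $K_0^2+L_0^2$ independent elements of $\mathcal S$ with $H=0$. The possible $H$ thus form a space of dimension at most

$$4K_0L_0+6K_0+6L_0+4\le N.$$

The same bound holds for the span of all the series $\delta\pi=T_0(\delta\lambda)$.

Suppose $N+1$ coefficients $s_0,\dots,s_N$ of $\pi$ were algebraically independent. In characteristic zero, derivations extend to any field extension (Lang, 2002, Chapter VIII, §5). There would then be derivations $\delta_i$ of $\mathbb R$ with $\delta_is_i=1$ and $\delta_is_j=0$ for $j\ne i$. The $N+1$ series $\delta_i\pi$ would be linearly independent. This contradiction proves the claim.

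**Obtain a finite differential system.** Consider the vector fields

$$E_0=t\,\partial_t,\qquad E_1=t\,\partial_x-t^2(\log c)_x\,\partial_t,\qquad E_2=\frac1{tc}\,\partial_y.$$

Let $\mathcal J\subset\mathcal R$ consist of $\lambda$ and all its iterated derivatives along these fields.

In the coordinates $(\xi,\eta,\tilde t)$ with $\tilde t=\xi'(x)t$, the three fields have the same expressions with $\pi$ in place of $c$. For $E_0$ and $E_2$, this follows from $tc=\tilde t\pi\eta'$. The field $E_1$ is characterized by $E_1x=t$, $E_1y=0$, and $E_1(tc)=0$. These conditions are equivalent to $E_1\xi=\tilde t$, $E_1\eta=0$, and $E_1(\tilde t\pi)=0$.

The point $P$ becomes $(0,0,1)$. Hence the value at $P$ of each element of $\mathcal J$ lies in the field of the claim. Choose $\mathbf J=(J_1,\dots,J_n)$ from $\mathcal J$ so that $\theta=\mathbf J(P)$ is a transcendence basis for these values. Then $n\le N$, and $n=0$ is allowed.

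For $J\in\mathcal J$, clearing denominators in the minimal polynomial of $J(P)$ over $\mathbb Q(\theta)$ gives a polynomial $F$ with rational coefficients. It satisfies $F\{\theta,J(P)\}=0$, and its derivative in the last variable is nonzero there. By (G), $F(\mathbf J,J)=0$ near $P$. The implicit function theorem now expresses $J$ near $P$ as an analytic algebraic function of $\mathbf J$. In particular,

$$\lambda=G(\mathbf J),\qquad E_i\mathbf J=Z_i(\mathbf J),\quad i=0,1,2.\tag{10}$$

We may take $G$ and the $Z_i$ to be defined on a ball containing $\theta$ with rational center and radius. Each component is an analytic root of a nonzero polynomial with rational coefficients. Each such polynomial has finitely many analytic roots on a ball. There are thus only countably many systems (10) with $n\le N$.

**Recover the density.** By (7), the flow of $E_1$ for time $\xi$ takes $P$ to $(\xi,0,1)$. The flow of $E_2$ for time $\Pi(\xi,\eta)$ then reaches $(\xi,\eta,1)$. Writing $e^{sZ}$ for the flow of $Z$, Eq. (10) gives

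$$\lambda(\xi,\eta)=\Lambda_\theta\{\xi,\Pi(\xi,\eta)\},\qquad\Lambda_\theta(\xi,s)=G\big(e^{sZ_2}e^{\xi Z_1}\theta\big).$$

Let $\rho_\theta(\xi,s)=\int_0^s(s-s')\Lambda_\theta(\xi,s')\,ds'$. Integrating (7) in $\eta$ gives $\pi_\xi/\pi=(\partial_s\rho_\theta)(\xi,\Pi)$. Multiplying by $\pi=\Pi_\eta$ and integrating again gives

$$\Pi_\xi=\rho_\theta(\xi,\Pi),\qquad\Pi(0,\eta)=\eta.\tag{11}$$

This equation has a unique local solution, jointly analytic in $(\theta,\xi,\eta)$. Thus $\pi=\Pi_\eta$ belongs to an analytic family determined by $(G,Z_1,Z_2)$.

Let $\mathcal E_N$ be the union of these families over all the systems above, with $\theta$ in rational balls and $(\xi,\eta)$ in rational squares on which the solutions exist. This union is countable and depends only on $N$.

**Recover the rows and coefficients.** We use one observation twice. Suppose $\vartheta'=Z(\vartheta)$ in $\mathbb R^n$, and $Z$ and $G$ are analytic and algebraic. Then $G\circ\vartheta$ is D-algebraic. Indeed, its derivatives are $(Z^jG)\circ\vartheta$, and the $n+1$ algebraic functions $G,ZG,\dots,Z^nG$ of $n$ variables are algebraically dependent.

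For fixed $x$ and $t=t_0$, we have $\partial_u=c^{-1}\partial_y=t_0E_2$. Hence $\partial_u\mathbf J=t_0Z_2(\mathbf J)$ and $R_{uu}=-G(\mathbf J)$. Every row of $R$ is therefore D-algebraic near $u_0$, which completes (b).

Finally, suppose the $\phi_k''$ are independent on every interval. By Lemma 4(i), their Wronskian is nonzero at $u_0$. Let $\sigma(x)=(x,Q(x,u_0),t_0)$. Differentiating (4) in $u$ gives

$$\sum_k\alpha_k(x)\phi_k^{(j+2)}(u_0)=-t_0^j\,(E_2^j\lambda)\{\sigma(x)\},\qquad0\le j<K.$$

Each $\alpha_k(x)$ is a constant linear combination of the right-hand sides. It is thus an analytic algebraic function of $\mathbf J\{\sigma(x)\}$, and so are $R(x,u_0)$ and $R_u(x,u_0)$. Using $Q_x=R/c$ and $(\log c)_x=-R_u$, we find

$$\sigma'=t_0^{-1}E_1+t_0R(x,u_0)E_2-R_u(x,u_0)E_0.\tag{12}$$

By (10), $\mathbf J\circ\sigma$ solves an autonomous system with analytic algebraic right-hand side. The observation shows that every $\alpha_k$ is D-algebraic near $x_0$. □

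## C The global form and the lower bound

### C.1 Proof of Corollary 1

The independence copula has $R=0$, so assume dependence. Take the $\phi_k$ to be independent rows of $R$. They are analytic and their span contains no nonzero affine function, so the $\phi_k''$ are independent on every interval. By Lemma 3, we can choose $P$ in Appendix B with $\Delta(P)\ne0$.

In (12), $R(x,u_0)$ and $R_u(x,u_0)$ are combinations of the functions $E_2^j\lambda$, $j<K$, with at most $2K$ constants in total. Fix one of the countably many systems (10). These constants, together with $\theta,t_0,x_0$, determine $\mathbf J\circ\sigma$, $R(\cdot,u_0)$, and $R_u(\cdot,u_0)$ analytically. The identity

$$R_{uu}(x,u)=-G\big(e^{(u-u_0)t_0Z_2}\,\mathbf J\{\sigma(x)\}\big)$$

then determines the germ of $R$, with $u_0$ as the last parameter. The total is at most $N+2K+3$.

By analyticity, the germ determines $R$ on $(0,1)^2$. For each $y$, the function $U(\cdot,y)$ solves $U_x=-R(x,U)$ and satisfies $\int_0^1U(x,y)\,dx=y$. Distinct solutions of this scalar equation are strictly ordered, so the integral singles out one of them. Thus $R$ determines $U$, and hence $C$. □

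### C.2 Proof of Proposition 1

Since $\tau$ has simple zeros at $0$ and $1$, the noise has a smooth positive density on $\mathbb R$, and the law has full support. From $U=F(y-x)$ we get $R=\tau(u)$. As $X$ is uniform, Lemma 1 gives $\lambda=-\tau''(U)$.

Put $M(y)=F(y)-F(y-1)$. Then $V=\{F(y)-F(y-x)\}/M(y)$, so

$$R^{\leftarrow}(y,v)=\frac{\tau\{F(y)-M(y)v\}-\tau\{F(y)\}+M'(y)v}{M(y)}.$$

This is a polynomial in $v$ of degree at most $L+1$ that vanishes at $v=0$ and $v=1$. Its rank is therefore at most $L$.

Now suppose Theorem 1 held with families having at most $N'$ parameters. By Lemma 3, each of these densities is equivalent to some $\pi_\theta$ on an open set. Choose a rational point $(\xi_1,\eta_1)$ in the image of that set. Along $\xi=\xi_1$, write the invariant $\lambda$ of $\pi_\theta$ as $\Lambda_\theta(s)$, where $s=\int_{\eta_1}^\eta\pi_\theta$. This function is analytic in $(\theta,s)$.

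On the same line, $U=u_1+\mu s$ for constants $u_1$ and $\mu>0$. Hence

$$\tau''(u)=-\Lambda_\theta\{(u-u_1)/\mu\}.$$

The polynomial $\tau''$ equals its Taylor polynomial of degree $L-1$ at $u_1$, so it is an analytic function of $(\theta,u_1,\mu)$. There are countably many choices of family and rational point.

The map $w\mapsto\tau''$ is a linear bijection of the polynomials of degree less than $L$. Thus $\tau''$ ranges over an open subset of $\mathbb R^L$. Countably many smooth images of sets of dimension $N'+2$ can cover it only if $N'+2\ge L$. Exchanging $X$ and $Y$ gives $N'+2\ge K$. □

## D Proofs of the identifiability results

### D.1 Proof of Theorem 2

(i) Suppose $R^{\leftarrow}$ had finite rank near every point. Lemma 3 gives an open set on which $\lambda\Delta\ne0$ and both ranks are bounded. Case (a) is impossible there, so Theorem 1 gives a row that is D-algebraic on an interval. By (4), this row is nonzero, which contradicts transcendence of the basis. Hence some point has no neighborhood of finite reverse rank. Every working rectangle containing that point in its interior has infinite rank.

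(ii) Suppose the reverse rank is finite on a working rectangle, and apply Theorem 1 to its interior. The lower bound on the forward rank excludes (a). Case (b) gives a nonzero D-algebraic row, a contradiction.

(iii) Apply Theorem 1 in the same way. Let $s$ be the copula coordinate of $X$. The copula coefficients are $\alpha_k/p_X=\frac{d}{ds}\int\alpha_k\,dx$. They are D-algebraic in $s$ on an interval, so $\int\alpha_1$ and $\int\alpha_2$ are as well. This contradicts transcendence of the coefficients. □

### D.2 Proof of Proposition 2

Let $g$ be D-algebraic. Choose an equation $F(g,\dots,g^{(n)})=0$ of least order, and then of least degree in $g^{(n)}$. By minimality, the derivative of $F$ in its last variable, evaluated on $g$, is nonzero on some subinterval. Differentiating the equation there expresses every higher derivative rationally in $g,\dots,g^{(n)}$ and the coefficients of $F$. At each point of that subinterval, the derivatives of $g$ therefore generate a field of finite transcendence degree over $\mathbb Q$.

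For a diffuse function, almost surely, the derivatives of all components at each rational point are algebraically independent over $\mathbb Q$. This holds because there are countably many points and polynomials, and each nonzero polynomial has a null zero set. We work on this event.

Suppose $g=\sum_kc_k\phi_k$ is D-algebraic on an interval, with $c_1\neq0$, say. At a suitable rational point, the derivatives of $\phi_1$ then have finite transcendence degree over those of $\phi_2,\dots,\phi_K$. This is a contradiction.

Suppose next that $\omega_1=\int\alpha_1$ and $\omega_2=\int\alpha_2$ are D-algebraic after a change of variable. On a subinterval where $\alpha_1\ne0$, the function $g=\omega_2\circ\omega_1^{-1}$ is D-algebraic, and $\alpha_2=g'(\omega_1)\alpha_1$. At a suitable rational $x$, the derivatives of $\alpha_2$ then have finite transcendence degree over those of $\alpha_1$. This is again a contradiction. □

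### D.3 Proof of Proposition 3

By the Arzelà–Ascoli theorem and a diagonal argument, $\mathcal P$ is compact in the uniform norm. We have

$$V(x,y)=\frac{\int_0^xp_X(s)U_y(s,y)\,ds}{\int_0^1p_X(s)U_y(s,y)\,ds}.$$

For $y$ in a compact interval, $V$ and $V_y$ depend continuously on $p_X$ in the uniform norm, and $V_x$ is bounded below by a positive constant on $\mathcal P$. The reverse quantile surface therefore depends continuously on $p_X$, and so does $R^{\leftarrow}$ by (2).

The score is continuous at nonzero fields. By Theorem 2, every $R^{\leftarrow}$ in this class has infinite rank, so its score is positive. A positive continuous function on a compact set has a positive infimum. □

### D.4 Proof of Proposition 4

A nontrivial combination of the basis functions in (3) has the form $\psi=(A+Bq)/q'$ with $(A,B)\ne(0,0)$.

(i) Suppose $\psi$ is D-algebraic on an interval, and pass to a subinterval on which it does not vanish. Then $q'/(A+Bq)=1/\psi$ is D-algebraic. Integrating shows that $q$ or $\log|A+Bq|$ is D-algebraic, so $q$ is D-algebraic in either case. The same then holds for $f=(q^{-1})'$ on an interval, a contradiction.

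The functions $\phi_1,\phi_2$ are independent on every interval because $q'>0$. If $a',b'$ are too, then $R$ has rank two on every working rectangle.

(ii) Suppose $\psi''=0$ on an interval. With $t=q(u)$, this says that $(A+Bt)f(t)$ is an affine function of the noise distribution function. Differentiating shows that $(A+Bt)f'/f$ is constant. Thus $f$ is locally proportional to $e^{\gamma t}$ if $B=0$, and to $|t+A/B|^\gamma$ otherwise. Both are excluded, so $\phi_1'',\phi_2''$ are independent on every interval.

Finally, $\alpha_2=(\log b)'$ and $a'=b\alpha_1$. At any point, the derivatives of $(a,\log b)$ through order $n+1$ therefore correspond diffeomorphically to the values of $(a,\log b)$ together with the derivatives of $(\alpha_1,\alpha_2)$ through order $n$. Hence $(\alpha_1,\alpha_2)$ is diffuse, and Proposition 2 completes the proof. □
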